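# Memory–Regret Tradeoffs for Online Contextual Learning over Kernel Policy Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online contextual learning under a memory budget. An agent observes exogenous contexts, selects actions in $\mathbb R^k$, and receives noisy gradients of a concave Lipschitz reward. It competes with a policy space that may be far too large to store. We determine the best possible regret, up to logarithmic factors in both regret and memory, in two settings. In the first, the comparator policy is random with a known covariance kernel, and the context sequence is arbitrary and unknown. In the second, the comparator is the worst one in a function space defined by rotation-invariant quadratic constraints, and the contexts follow an arbitrary known law. In both settings the answer is a log-determinant formula that depends on the order of the contexts. It is attained by Dictgrad, a kernel gradient ascent algorithm that projects onto a few sampled contexts. The lower bound holds for all agents with the given number of bits, even if they see every context in advance. As an application, we obtain explicit rates for smooth Fourier policies when the context is a Gaussian random walk.

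## KEYWORDS

Contextual learning, Stochastic optimization, Memory lower bounds

## 1 INTRODUCTION

An agent in a contextual learning problem has to learn a good action for each context, and then remember it until a similar context returns. When the action is a large vector, memory can run out long before data does. The resulting loss depends on how the contexts arrive. Independently drawn customers require the whole policy at all times, whereas slowly changing weather requires only a small part of it at once.

For concave rewards, the standard algorithms refine a partition of the context space, so their memory grows with the horizon $T$ [1, 10, 15]. Najjar, Baharav and Bistritz [18] avoid this growth with Congrad, which projects kernel gradient steps onto a fixed $n$-dimensional function space. For IID contexts in $\mathbb R^d$, they obtain $O(T^{(d+1)/(d+2)})$ regret against the best policy in that same space. This leaves two questions. What regret is achievable against a policy space that does not fit in memory? Could some other kind of algorithm make much better use of the same memory than projected kernel gradient ascent?

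Kernel methods on a budget give upper bounds [3, 5, 8, 11]. The guarantees in [3, 11] are stated through the spectrum of the full kernel matrix, which ignores the order of the contexts. Memory lower bounds are known for particular problems, including experts [19], continual learning [4] and batched Lipschitz bandits [16], and [13] treats memory as an information constraint. Without a memory budget, the log-determinant of the kernel matrix governs kernel bandits [17, 22], and linear estimators and gradient methods are nearly optimal on quadratically convex sets [7, 12, 14].

We answer both questions for every bounded kernel, and for every finite-dimensional policy space given by rotation-invariant quadratic constraints. To compute the optimal regret, cut time into intervals, add their log-determinants, and subtract the memory budget once per cut. Projected kernel gradient ascent attains the resulting value up to logarithmic factors, provided that its function spaces are resampled from the context stream at several scales. For worst-case comparators, the kernel is tuned to the law of the contexts. We know of no earlier matching bounds that cover general kernels, context orders and memory budgets together.

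Our proofs use several known ideas. The sampling rule is the residual sampling of [2], and its analysis adapts the comparison with volume sampling in [6]. Summing learners across scales is a form of chaining [9]. Dividing time into phases comes from paging [21], and bounding the information in a gradient by its norm comes from [20]. The passage from quadratic constraints to Gaussian priors follows [12].

## 2 PROBLEM FORMULATION

There are $T\ge2$ rounds. The contexts $\mathbf c=(c_1,\dots,c_T)$ are drawn from a law $D_c$ on $\mathcal C^T$ and are not affected by the actions. IID, Markov and deterministic sequences are special cases. In round $t$ the agent sees $c_t$, plays $y_t\in\mathbb R^k$, and receives
$$G_t=\nabla_xr(y_t,c_t)+\epsilon_t .$$
Its expected regret against a policy $\pi:\mathcal C\to\mathbb R^k$ is
$$\mathrm{Reg}(\pi)=\sum_{t=1}^T\mathbb E\big[r(\pi(c_t),c_t)-r(y_t,c_t)\big].\tag{1}$$

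**Assumption 1.** *Each $r(\cdot,c)$ is concave and differentiable, and $\|\nabla_xr\|\le1$.*

**Assumption 2.** *The noise is IID and independent of all other randomness, with $\mathbb E\epsilon_t=0$ and $\mathbb E\|\epsilon_t\|^2\le1$.*

An **$S$-bit agent** has a state $M_t\in\{0,1\}^S$, with $M_1$ fixed, and an independent random seed $\omega$. It plays $y_t=f_t(M_t,\mathbf c,\omega)$ and sets $M_{t+1}=g_t(M_t,G_t,\mathbf c,\omega)$, for arbitrary measurable maps $f_t,g_t$. Our lower bounds therefore allow unlimited computation and free access to all past and future contexts. Our algorithm uses only the current context and the few contexts it has stored.

Fix basis functions $\phi=(\phi_1,\dots,\phi_N):\mathcal C\to\mathbb R^N$ and matrices $A_1,\dots,A_p\succeq0$ with $\sum_iA_i\succ0$. The policy space is
$$\Pi=\big\{\Gamma^\top\phi(\cdot)\ :\ \Gamma\in\mathbb R^{N\times k},\ \operatorname{tr}(\Gamma^\top A_i\Gamma)\le1\text{ for all }i\le p\big\}.\tag{2}$$
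These constraints are invariant under rotations of the action space. They cover kernel norm balls and Sobolev ellipsoids of any finite dimension, and bounded Lipschitz policies on any finite metric space. They also cover separate norm bounds on the rows of $\Gamma$, which for $k=1$ give the space of [18]. Our bounds do not depend on $N$ explicitly.

Let $\mathcal K=\{\Sigma\succeq0:\operatorname{tr}(A_i\Sigma)\le1\text{ for all }i\}$, a compact convex set, and let $K_\Sigma(c,c')=\phi(c)^\top\Sigma\phi(c')$. For bounded $\phi$, the next assumption only fixes the unit of the actions.

**Assumption 3.** *$K_\Sigma(c,c)\le1$ for all $\Sigma\in\mathcal K$ and $c\in\mathcal C$.*

We now define the quantity that determines the regret. For a positive semidefinite kernel $K$, a set of rounds $I$ and a scale $\sigma>0$, put
$$K_I=\big(K(c_t,c_{t'})\big)_{t,t'\in I},\qquad H_\sigma(I)=\ln\det(\mathrm{Id}+K_I/\sigma^2).$$
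For an integer $m\ge1$, define
$$F_m(K,\sigma)=\max_{I_1,\dots,I_q}\Big\{\sum_{a=1}^qH_\sigma(I_a)-m(q-1)\Big\},\tag{3}$$
where the maximum is over all partitions of $\{1,\dots,T\}$ into intervals. Finally,
$$V_m(K)=\sup_{\sigma>0}\ \sigma\,\mathbb E_{\mathbf c}F_m(K,\sigma),\qquad V_m(\Pi)=\sup_{\Sigma\in\mathcal K}V_m(K_\Sigma).\tag{4}$$
The parameter $m$ will be the memory per action coordinate. If $K(c,c)\le1$, Hadamard's inequality gives
$$\sigma F_m(K,\sigma)\le\sigma T\ln(1+\sigma^{-2})\le\min\{T,T/\sigma\}.\tag{5}$$

The order of the contexts matters. Take $N$ contexts with orthonormal features, each appearing $T/N$ times, and let $4\ln T\le m\le N/2$. If they arrive cyclically, then $V_m(K)=\Omega(T)$. If each arrives in a single burst, then $V_m(K)=O(\sqrt{NT})$.

## 3 DICTGRAD: DICTIONARY-PROJECTED GRADIENT ASCENT

Write $K(c,c')=\langle\varphi(c),\varphi(c')\rangle$ and $\varphi_t=\varphi(c_t)$. Dictgrad keeps one dictionary of at most $n$ contexts at each of $L=\lceil2\log_2T\rceil+1$ scales $\sigma_\ell=2^{1-\ell}T$. Thus $\sigma_1=T$ and $1/(2T)<\sigma_L\le1/T$. Coarse dictionaries change rarely, while fine ones follow the recent contexts. Each level runs gradient ascent on the difference between two successive approximations of $\varphi_t$.

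---

**Algorithm 1** Dictgrad

**Input:** kernel $K$, capacity $n$, horizon $T$

**Initialize:** dictionaries $\mathcal Z_\ell=\emptyset$ and matrices $\Theta_\ell=0$, for $\ell=1,\dots,L$

**for** $t=1,\dots,T$ **do**

1. Observe $c_t$. For each $\ell$, insert $c_t$ into $\mathcal Z_\ell$ with probability $\min\{1,\operatorname{dist}(\varphi_t,\operatorname{span}\varphi(\mathcal Z_\ell))^2/\sigma_\ell^2\}$.
2. Let $\hat\varphi_{\ell,t}$ be the orthogonal projection of $\varphi_t$ onto the updated $\operatorname{span}\varphi(\mathcal Z_\ell)$, and let $\hat\varphi_{0,t}=0$. Put $\delta_{\ell,t}=\hat\varphi_{\ell,t}-\hat\varphi_{\ell-1,t}$.
3. Play $y_t=\sum_\ell\Theta_\ell^\top\delta_{\ell,t}$ and receive $G_t$.
4. For each $\ell$, set $\Theta_\ell\leftarrow\Theta_\ell+\delta_{\ell,t}G_t^\top/\sigma_\ell$.
5. For each $\ell$ with $|\mathcal Z_\ell|=n$, empty $\mathcal Z_\ell$ and reset $\Theta_\ell$ to zero. If $\ell<L$, also reset $\Theta_{\ell+1}$.

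**end for**

---

The columns of $\Theta_\ell$ lie in the span of two dictionaries, so $2nk$ numbers describe it. All steps can be computed from kernel values. If Gram–Schmidt factors are cached, which takes $O(n^2L)$ further numbers, a round costs $O(nL)$ kernel evaluations and $O(n(n+k)L)$ operations. The kernel is part of the program and is not charged to memory.

Our first theorem needs no knowledge of the contexts. For a fixed sequence $\mathbf c$, a **$K$-prior** is a joint law of a reward $r$ satisfying Assumption 1 and a policy $\pi$ with $\mathbb E\langle\pi(c_t),\pi(c_{t'})\rangle=K(c_t,c_{t'})$ for all $t,t'$.

**Theorem 1 (Every Kernel and Every Sequence).** *Suppose Assumption 2 holds and $K(c,c)\le1$ for all $c$. Fix any context sequence and any integer $m\ge1$.*

*(a) Under every $K$-prior, Dictgrad with $n=7m$ satisfies*
$$\mathbb E\,\mathrm{Reg}(\pi)=O\big(1+V_m(K)\log T\big).$$
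*It can be run with $O(mk\log^2T)$ bits and $O(m\log T)$ stored contexts.*

*(b) There is a $K$-prior, with Gaussian noise, under which $\pi$ is optimal at every context and every agent with at most $mk/3$ bits satisfies $\mathbb E\,\mathrm{Reg}(\pi)\ge V_m(K)/20$.*

Our main theorem removes the prior. The *worst-case regret* of an agent is the supremum of (1) over all $\pi\in\Pi$ and all rewards and noise laws satisfying Assumptions 1 and 2.

**Theorem 2 (Minimax Memory–Regret Tradeoff).** *Let $\Pi$ be of the form (2) and satisfy Assumption 3. Fix any context law $D_c$ and any integer $m\ge1$.*

*(a) There is $\Sigma^*\in\mathcal K$, depending on $\phi$, $(A_i)$, $D_c$ and $m$, such that Dictgrad with kernel $K_{\Sigma^*}$ and $n=7m$ has worst-case regret*
$$O\big(1+V_m(\Pi)\log T\big),$$
*using $O(mk\log^2T)$ bits and $O(m\log T)$ stored contexts.*

*(b) Every agent with at most $mk/3$ bits has worst-case regret at least*
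$$\frac{V_m(\Pi)}{40\sqrt{\ln(2pT^2)}}-1 .$$

The constants in both theorems are absolute. In particular, suppose that some $S$-bit agent has worst-case regret $R$. Then Dictgrad, with a suitable kernel, has worst-case regret $O((1+R)\log T\sqrt{\log(pT)})$ using $O((S+k)\log^2T)$ bits and $O((1+S/k)\log T)$ stored contexts.

The kernel in Theorem 2 comes from a fixed-point argument, and in general it depends on the context law. Symmetry can remove this dependence. Let $\mathcal C=(\mathbb R/2\pi\mathbb Z)^d$ and $\beta>\max\{1,d/2\}$. Take the Fourier basis $1,\sqrt2\cos\langle\xi,c\rangle,\sqrt2\sin\langle\xi,c\rangle$, with one pair for each $\pm\xi\in\mathbb Z^d$ with $0<\|\xi\|_\infty\le24T$. Let $\Pi_\beta$ consist of the policies whose coefficients at frequency $\xi$ have norm at most
$$w_\xi=\kappa(1+\|\xi\|_\infty)^{-\beta-d/2}.$$
Here $\kappa$ is chosen so that $\sqrt2\sum_{\xi\in\mathbb Z^d}w_\xi=1$, which ensures Assumption 3. Put $K_\beta(c,c')=\sum_{\|\xi\|_\infty\le24T}w_\xi^2\cos\langle\xi,c-c'\rangle$.

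**Theorem 3 (Smooth Policies with Moving Contexts).** *Let $\Pi=\Pi_\beta$.*

*(a) If $D_c$ is invariant under a common shift of all contexts, then Theorem 2(a) holds with the kernel $K_\beta$.*

*(b) Let $c_1$ be uniform, let the increments be IID $\mathcal N(0,s^2\mathrm{Id})$, and let $1\le\nu\le T$ be an integer. Put*
$$\rho=\sqrt T+T\nu^{-\beta/d}\min\big\{1,\ s\,\nu^{1/\max\{d,2\}}\big\}.$$
*Without knowing $s$, Dictgrad with kernel $K_\beta$ and some $n=\tilde O(\nu)$ has worst-case regret $\tilde O(\rho)$. Every agent with $\nu k$ bits has worst-case regret $\tilde\Omega(\rho)$.*

The notation $\tilde O,\tilde\Omega$ refers to large $T$ and hides powers of $\log T$ and constants, both depending only on $\beta$ and $d$. The case $s=\infty$ is that of IID uniform contexts, where the cost of limited memory decays as $\nu^{-\beta/d}$. For slow walks it decays as $s\nu^{-(\beta-1)/d}$ when $d\ge2$, and as $s\nu^{-(\beta-1/2)}$ when $d=1$.

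## 4 REGRET ANALYSIS

We first show that $F_m$ controls how often a dictionary changes.

**Lemma 1.** *Fix the contexts and let $n=7m$. The total number $X_\ell$ of insertions into $\mathcal Z_\ell$ satisfies $\mathbb EX_\ell\le16F_m(K,\sigma_\ell)$.*

*Proof.* Write $\sigma=\sigma_\ell$ and $H=H_\sigma$. The emptyings of $\mathcal Z_\ell$ divide time into *epochs*.

Let $J$ be an interval with $H(J)\le2m$. Consider an epoch that meets $J$, and condition on the history before its first round in $J$. Let $Y$ count its insertions in $J$. Within an epoch the dictionary only grows. Hence the probability that given rounds $t_1<\dots<t_j$ are the first $j$ of these insertions is at most
$$\prod_{i=1}^j\sigma^{-2}\operatorname{dist}\big(\varphi_{t_i},\operatorname{span}\{\varphi_{t_1},\dots,\varphi_{t_{i-1}}\}\big)^2=\sigma^{-2j}\det K_{\{t_1,\dots,t_j\}}.$$
Summing over tuples, and using $1+ex\le(1+x)^e$ on the eigenvalues,
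$$\mathbb Ee^Y\le\sum_{j\ge0}e^j\,\mathbb P(Y\ge j)\le\sum_{A\subseteq J}(e/\sigma^2)^{|A|}\det K_A=\det(\mathrm{Id}+eK_J/\sigma^2)\le e^{eH(J)}.$$
Therefore $\mathbb EY\le eH(J)$ and $\mathbb P(Y\ge n)\le e^{(2e-7)m}\le1/4$.

Every epoch meeting $J$, other than the first, starts inside $J$ with an empty dictionary. Another epoch follows it within $J$ only if $Y=n$. So the expected number of epochs meeting $J$ is at most $1+4/3$. The expected number of insertions in $J$ is then at most $\frac73eH(J)\le7H(J)$.

Now partition time greedily, closing an interval as soon as its value of $H$ exceeds $2m$. The final interval may remain unclosed. The preceding bound applies to an unclosed interval, and to a closed interval without its last round. That round adds at most $1\le H(I_a)/2$ insertions. Thus $\mathbb EX_\ell\le8\sum_aH(I_a)$. The first $q-1$ intervals have $H(I_a)>2m$, so $F_m\ge\frac12\sum_aH(I_a)$. ∎

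The next bound is quadratic in the comparator, which lets us use it both on average and in the worst case.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, $\varphi_t\in\mathbb R^N$, $\|\varphi_t\|\le1$ and $n=7m$. There are $a\ge0$ and $B\succeq0$, depending only on $\varphi$, $D_c$ and $m$, such that every policy $\pi=W^\top\varphi$ satisfies*
$$\mathrm{Reg}(\pi)\le a+\operatorname{tr}(W^\top BW),\qquad\text{and}\qquad a+\operatorname{tr}B\le4+144\sum_{\ell=1}^L\sigma_\ell\,\mathbb EF_m(K,\sigma_\ell).\tag{6}$$

*Proof.* The dictionaries do not depend on the feedback, so we condition on them and on the contexts. Then $\mathbb E\|G_t\|^2\le2$. By concavity, the regret is at most $\mathbb E\sum_t\langle G_t,\pi(c_t)-y_t\rangle$.

Put $e_{\ell,t}=\varphi_t-\hat\varphi_{\ell,t}$, and let $\Theta_{\ell,t}$ be the matrix used in round $t$. Telescoping gives
$$\pi(c_t)-y_t=\sum_{\ell=1}^L(W-\Theta_{\ell,t})^\top\delta_{\ell,t}+W^\top e_{L,t}.$$
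The resets of $\Theta_\ell$ divide time into *runs*. For a run $J$, let $P_J$ be the projection onto $\operatorname{span}\varphi(\mathcal Z_\ell\cup\mathcal Z_{\ell-1})$, taken just before Step 5 of its last round, with $\mathcal Z_0=\emptyset$. This span contains $\delta_{\ell,t}$ for all $t\in J$. Expanding $\|\Theta_\ell-P_JW\|_F^2$ across Step 4 and summing, as in [23], gives
$$\sum_{t\in J}\langle G_t,(W-\Theta_{\ell,t})^\top\delta_{\ell,t}\rangle\le\frac{\sigma_\ell}2\|P_JW\|_F^2+\frac1{2\sigma_\ell}\sum_{t\in J}\|\delta_{\ell,t}\|^2\|G_t\|^2.\tag{7}$$
Also $\langle G_t,W^\top e_{L,t}\rangle\le\frac T2\|W^\top e_{L,t}\|^2+\frac1{2T}\|G_t\|^2$. The first claim follows with
$$a=1+\mathbb E\sum_{\ell,t}\frac{\|\delta_{\ell,t}\|^2}{\sigma_\ell},\qquad B=\frac12\,\mathbb E\Big[\sum_\ell\sigma_\ell\sum_{\text{runs }J\text{ of }\ell}P_J+T\sum_te_{L,t}e_{L,t}^\top\Big].\tag{8}$$

Let $Z=\sum_\ell\sigma_\ell\mathbb EX_\ell$ and $X_0=0$. If the distance in Step 1 is at least $\sigma_\ell$, then $c_t$ is inserted and $e_{\ell,t}=0$. Otherwise $\|e_{\ell,t}\|^2$ is at most $\sigma_\ell^2$ times the insertion probability. For $\ell\ge1$ we get
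$$\|e_{\ell,t}\|\le\sigma_\ell,\qquad\mathbb E\sum_t\|e_{\ell,t}\|^2\le\sigma_\ell^2\,\mathbb EX_\ell .$$
Moreover, $\sum_t\|e_{0,t}\|^2\le T=\sigma_1$ and $\|\delta_{\ell,t}\|^2\le2\|e_{\ell,t}\|^2+2\|e_{\ell-1,t}\|^2$. Hence $a\le3+6Z$.

The first run of level $\ell$ has $\operatorname{tr}P_J\le X_\ell+X_{\ell-1}$. There are at most $(X_\ell+X_{\ell-1})/n$ later runs, each with $\operatorname{tr}P_J\le2n$. Since $\sigma_L\le1/T$,
$$\operatorname{tr}B\le\tfrac32\sum_\ell\sigma_\ell\,\mathbb E(X_\ell+X_{\ell-1})+\tfrac12\le\tfrac94Z+\tfrac12 .$$
Thus $a+\operatorname{tr}B\le4+9Z$, and Lemma 1 completes the proof. ∎

**Finite precision.** Store $\Theta_\ell$ by its at most $2nk$ coordinates in an orthonormal basis computed from the dictionaries. After each update, round them toward zero on a grid of mesh $T^{-3}/\sqrt{2nk}$. If ever $\|G_t\|>T^2$, stop updating and play $0$ in all later rounds.

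Until this stop, $\|\Theta_\ell\|_F\le4T^4$. By comparing volumes, that ball contains $T^{O(nk)}$ grid points. All levels together therefore use $O(nk\log^2T)$ bits.

Each stored matrix is within $T^{-2}$ of the exact sum formed from the same gradients. Inequality (7) holds for arbitrary gradients and on every prefix of a run. So, up to the stopping time, rounding adds $O(L/T)$ to the bound (6). Given the reward and the contexts, the stop has probability at most $2T^{-3}$. Each later round costs at most $\|\pi(c_t)\|$, whose mean is at most $1$ in all three theorems. Finite precision thus adds $O(1)$ to the regret.

**Proof of Theorem 1(a).** Choose features $\varphi_1,\dots,\varphi_T$ that span $\mathbb R^N$, where $N$ is the rank of the kernel matrix. Let $\Phi$ and $U$ have rows $\varphi_t^\top$ and $\pi(c_t)^\top$. Since $\mathbb EUU^\top=\Phi\Phi^\top$, the columns of $U$ lie in the range of $\Phi$ almost surely. So $U=\Phi W$ with $\mathbb EWW^\top=\mathrm{Id}$. Averaging (6) over the prior gives $\mathbb E\,\mathrm{Reg}(\pi)\le a+\operatorname{tr}B\le4+144LV_m(K)$. ∎

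**Proof of Theorem 2(a).** Fix a positive definite $\Sigma_0\in\mathcal K$ and let $\mathcal K'=(\mathcal K+\Sigma_0)/2\subseteq\mathcal K$. For $\Sigma\in\mathcal K'$, apply Lemma 2 with $\varphi=\Sigma^{1/2}\phi$, and put $\tilde B(\Sigma)=\Sigma^{-1/2}B\Sigma^{-1/2}$. Taking $W=\Sigma^{-1/2}\Gamma$ gives
$$\mathrm{Reg}(\Gamma^\top\phi)\le a+\operatorname{tr}\big(\tilde B(\Sigma)\Gamma\Gamma^\top\big).$$

The map $\tilde B$ is continuous on $\mathcal K'$. To see this, fix the contexts and one of the finitely many insertion patterns. Every span in the algorithm is then the image of a fixed subspace under the invertible matrix $\Sigma^{1/2}$. Hence the projections, and the probability of the pattern, are continuous in $\Sigma$. The integrand in (8) is uniformly bounded, so dominated convergence applies.

By Brouwer's theorem, the map $\Sigma\mapsto\mathrm{Proj}_{\mathcal K'}(\Sigma+\tilde B(\Sigma))$, with projection in Frobenius norm, has a fixed point $\Sigma^*$. Let $a,B,\tilde B$ refer to $\Sigma^*$. The optimality condition for the projection says that
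$$\operatorname{tr}(\tilde B\Sigma)\le\operatorname{tr}(\tilde B\Sigma^*)=\operatorname{tr}B\qquad\text{for all }\Sigma\in\mathcal K'.$$
For $\Gamma$ satisfying the constraints in (2), we have $(\Gamma\Gamma^\top+\Sigma_0)/2\in\mathcal K'$. Hence $\operatorname{tr}(\tilde B\Gamma\Gamma^\top)\le2\operatorname{tr}B$. The regret is at most $2(a+\operatorname{tr}B)\le8+288LV_m(\Pi)$. ∎

## 5 LOWER BOUND

Fix the contexts. Let $\gamma_K$ be the law of $(u_1,\dots,u_T)\in(\mathbb R^k)^T$ whose $k$ coordinate processes are independent centered Gaussians with covariance $K/k$. Then $\mathbb E\langle u_t,u_{t'}\rangle=K(c_t,c_{t'})$.

A Lipschitz reward penalizes large errors only linearly, so the Gaussian rate-distortion bound for squared error does not apply. We use the following estimate in its place.

**Lemma 3.** *For every interval $I$, scale $\sigma>0$ and fixed vectors $y_t\in\mathbb R^k$,*
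$$\mathbb E_{u\sim\gamma_K}\prod_{t\in I}\big(1+\|u_t-y_t\|^2/\sigma^2\big)^{-2k}\le e^{-kH_\sigma(I)/4}.$$

*Proof.* Rescale so that $\sigma=1$, and let all time indices range over $I$. Let $\tau_t$ be independent Gamma variables with shape $2k$ and scale $1$, so that $(1+x)^{-2k}=\mathbb Ee^{-\tau_tx}$. Put $b_t=\min\{1,2\tau_t/k\}$. Given $\tau$, the Gaussian integral below is largest at $y=0$, so
$$\mathbb E_u\,e^{-\sum_t\tau_t\|u_t-y_t\|^2}\le\det\Big(\mathrm{Id}+\sum_t\frac{2\tau_t}k\varphi_t\varphi_t^\top\Big)^{-k/2}\le\det\Big(\mathrm{Id}+\sum_tb_t\varphi_t\varphi_t^\top\Big)^{-k/2}.$$
Let $v_t=\varphi_t^\top(\mathrm{Id}+\sum_{t'<t}\varphi_{t'}\varphi_{t'}^\top)^{-1}\varphi_t$. Adding the rank-one terms one at a time shows that $\prod_t(1+v_t)=e^{H_1(I)}$. Since all $b_t\le1$, the same expansion shows that the last determinant is at least $\prod_t(1+b_tv_t)$. By independence, it remains to prove
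$$\mathbb E(1+b_tv)^{-k/2}\le(1+v)^{-k/4}\qquad(v\ge0).$$

Put $\theta=v/(1+v)\le\ln(1+v)$. The weighted AM–GM inequality gives
$$1+b_tv=(1+v)(1-\theta+\theta b_t)\ge(1+v)b_t^\theta .$$
Since $\mathbb E\tau_t^{-k}=(k-1)!/(2k-1)!\le k^{-k}$, we have $\mathbb Eb_t^{-k}\le1+2^{-k}\le3/2$. Jensen's inequality now gives
$$\mathbb Eb_t^{-\theta k/2}\le(3/2)^{\theta/2}\le e^{\theta/4}\le(1+v)^{k/4}.\qquad∎$$

To act well on an interval, an agent needs information about $\pi$. It can bring in at most $S$ bits, and it must pay regret for the rest.

**Lemma 4.** *Let $\pi$ be random, and suppose $(\pi(c_t))_t$ has density at most $e^\zeta$ with respect to $\gamma_K$. Take*
$$r(x,c)=-\sqrt{\sigma^2+\|x-\pi(c)\|^2},\qquad\epsilon_t\sim\mathcal N(0,\mathrm{Id}/k).$$
*Then Assumptions 1 and 2 hold, and every agent with $S\le mk/3$ bits satisfies*
$$\mathbb E\,\mathrm{Reg}(\pi)\ge\frac\sigma{20}\big(F_m(K,\sigma)-4T\zeta\big).$$

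*Proof.* The assumptions are immediate. Fix the seed and put $z_t=\|y_t-\pi(c_t)\|^2/\sigma^2$. The regret of round $t$ is $\sigma(\sqrt{1+z_t}-1)\ge\frac\sigma2\ln(1+z_t)$, and
$$\|\nabla_xr(y_t,c_t)\|^2=\frac{z_t}{1+z_t}\le\ln(1+z_t).$$
For an interval $I$, let $\Lambda=\sum_{t\in I}\mathbb E\ln(1+z_t)$. We may assume that $\Lambda$ is finite. We bound the mutual information $\mathrm{MI}(\pi;y_I)$ from both sides.

The actions $y_I$ are determined by the state $M$ at the start of $I$ and the gradients received in $I$. Given $M$ and the earlier gradients in $I$, the information in $G_t$ about $\pi$ is at most
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(\nabla_xr(y_t,c_t),\mathrm{Id}/k)\,\big\|\,\mathcal N(0,\mathrm{Id}/k)\big)=\frac k2\,\mathbb E\|\nabla_xr(y_t,c_t)\|^2 .$$
The chain rule gives
$$\mathrm{MI}(\pi;y_I)\le S\ln2+\frac k2\Lambda.\tag{9}$$
If $I$ starts at round $1$, the term $S\ln2$ is absent.

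In the other direction, the Donsker–Varadhan inequality states that $\mathrm{MI}(\pi;y_I)\ge\mathbb Eh-\ln\mathbb E_\otimes e^h$, where $\mathbb E_\otimes$ is taken under the product of the marginals. Choose $h=-2k\sum_{t\in I}\ln(1+z_t)$. Lemma 3 and the density bound give
$$\mathrm{MI}(\pi;y_I)\ge-2k\Lambda+\frac k4H_\sigma(I)-\zeta.\tag{10}$$

Combine (9) and (10), and use $4S\ln2\le mk$. The regret on $I$ is at least
$$\frac\sigma2\Lambda\ge\frac\sigma{20}\big(H_\sigma(I)-m-4\zeta\big),$$
and the term $m$ is absent for the first interval. Sum over a partition that attains the maximum in (3). ∎

**Proof of Theorem 1(b).** The function $\sigma F_m(K,\sigma)$ is continuous and nonnegative. By (5), it tends to zero as $\sigma\to0$ and as $\sigma\to\infty$, so it has a maximizer. Apply Lemma 4 at this $\sigma$ with $\zeta=0$, drawing $(\pi(c_t))_t$ from $\gamma_K$ and setting $\pi=0$ at all other contexts. ∎

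**Proof of Theorem 2(b).** Fix $\Sigma\in\mathcal K$ and $\sigma>0$, and put $\lambda^2=4\ln(2pT^2)$. It suffices to show that the worst-case regret is at least $\sigma\mathbb EF_m(K_\Sigma,\sigma)/(20\lambda)-1$. For $\sigma>T$ this number is negative by (5), so assume $\sigma\le T$.

Draw the columns of $\Gamma$ independently from $\mathcal N(0,\Sigma/(k\lambda^2))$. Each variable $\lambda^2\operatorname{tr}(\Gamma^\top A_i\Gamma)$ is a weighted sum of squared standard Gaussians, with nonnegative weights of total $\operatorname{tr}(A_i\Sigma)\le1$. By Jensen's inequality,
$$\mathbb E\exp\big(\lambda^2\operatorname{tr}(\Gamma^\top A_i\Gamma)/4\big)\le\sqrt2 .$$
Markov's inequality and a union bound show that all constraints in (2) hold with probability at least $1-T^{-2}$.

Condition $\Gamma$ on this event and put $\pi=\Gamma^\top\phi\in\Pi$. For every context sequence, Lemma 4 applies with kernel $K_\Sigma/\lambda^2$, scale $\sigma/\lambda$ and $\zeta=2T^{-2}$. This rescaling leaves $F_m$ unchanged. The prior does not depend on the contexts, so averaging over them gives
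$$\mathbb E\,\mathrm{Reg}(\pi)\ge\frac{\sigma}{20\lambda}\Big(\mathbb EF_m(K_\Sigma,\sigma)-\frac8T\Big)\ge\frac{\sigma\,\mathbb EF_m(K_\Sigma,\sigma)}{20\lambda}-1 .$$
The worst-case regret is at least this average. ∎

## 6 MOVING CONTEXTS

We need one tool for estimating $F_m$.

**Lemma 5.** *Fix the contexts. Suppose the kernel matrix is at most $Q^1+\dots+Q^b$ in the semidefinite order, with all $Q^j\succeq0$. Suppose each $j$ has a partition of time into intervals $P$, called blocks, with $\ln\det(\mathrm{Id}+Q^j_P/\sigma^2)\le m/b$. Then*
$$\sigma F_m(K,\sigma)\le\sum_j\sum_P\operatorname{tr}\sqrt{Q^j_P}.$$

*Proof.* The function $\ln\det(\mathrm{Id}+\cdot)$ is monotone and subadditive on positive semidefinite matrices. By Fischer's inequality, it is also subadditive when the index set is split. For any partition $I_1,\dots,I_q$ into intervals,
$$\sum_aH_\sigma(I_a)\le\sum_j\sum_{a,P}\ln\det(\mathrm{Id}+Q^j_{I_a\cap P}/\sigma^2).$$
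For each $j$, bound the first piece of each block by the whole block. At most $q-1$ pieces remain, each contributing at most $m/b$. The penalty $m(q-1)$ cancels all of these. Finally, apply $\sigma\ln(1+x/\sigma^2)\le\sqrt x$ to each eigenvalue. ∎

**Proof of Theorem 3(a).** The kernel $K_\beta$ equals $K_\Sigma$ for the diagonal matrix $\Sigma\in\mathcal K$ with entries $w_\xi^2$. Shifting the context by $v$ multiplies $\varphi=\Sigma^{1/2}\phi$ by an orthogonal matrix $O_v$, which rotates the pair at frequency $\xi$ by the angle $\langle\xi,v\rangle$. By (8) and shift invariance, $B=O_vBO_v^\top$ for all $v$. A symmetric matrix with this property is diagonal. For a policy in $\Pi_\beta$, the rows of $W=\Sigma^{-1/2}\Gamma$ have norm at most $1$. Hence $\operatorname{tr}(W^\top BW)\le\operatorname{tr}B$, and (6) gives the claim. ∎

**Proof of Theorem 3(b), upper bound.** By the preceding proof and (6), it suffices to bound $\sigma\mathbb EF_m(K_\beta,\sigma)$ for $\sigma\ge1/(2T)$.

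Let $f$ be a centered Gaussian process with covariance $K_\beta$. We will write $(f(c_t))_t$ as a sum of $b=O(\log T)$ components of bounded variance, each with rank $\tilde O(\nu)$ on its blocks. The covariance of the sum is at most $b$ times the sum of their covariances. So Lemma 5 applies with some $m=\tilde O(\nu)$ that does not depend on $s$.

The first component consists of the $O(\nu)$ frequencies with $\|\xi\|_\infty\le\nu^{1/d}$, on a single block. Its covariance $Q$ satisfies $\operatorname{tr}\sqrt Q\le\sqrt{2T}\sum_\xi w_\xi\le\sqrt T$. The remainder $f'$ satisfies
$$\mathbb Ef'(c)^2=O(\nu^{-2\beta/d}),\qquad\mathbb E\big(f'(c)-f'(c')\big)^2=O\big(\nu^{2(1-\beta)/d}\big)\|c-c'\|^2,$$
where the second bound uses $\beta>1$. Treating $f'$ as one component with singleton blocks gives the bound $\tilde O(\sqrt T+T\nu^{-\beta/d})$.

For the other bound, lift the walk to $\mathbb R^d$. Let $\mu=\nu$ if $d=1$, and $\mu=1$ otherwise. For $0\le j\le j^*=\lceil\log_2T\rceil$, let $c_t^j$ be $c_t$ rounded to a grid of mesh $s2^{j/2}/\mu$, and put $c_t^{-1}=c_t$. Then
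$$f'(c_t)=f'(c_t^{j^*})+\sum_{j=0}^{j^*}\big(f'(c_t^{j-1})-f'(c_t^j)\big).$$
Use a single block for the first term, and blocks of length $2^j$ for difference $j$.

With probability at least $1-1/T$, all pairs of rounds satisfy $\|c_t-c_{t'}\|=O(s\sqrt{|t-t'|\log T})$. The complementary event contributes at most $1$, by (5). On the good event, each term involves only $\tilde O(\mu^d)$ distinct points within one of its blocks. Its rank there is therefore $\tilde O(\mu^d)$, and $\mu^d\le\nu$.

Now use $\operatorname{tr}\sqrt Q\le\sqrt{\operatorname{rank}Q\cdot\operatorname{tr}Q}$. The first term contributes $\tilde O(\sqrt{\nu T}\,\nu^{-\beta/d})=\tilde O(\sqrt T)$. Difference $j$ has variance $O(\nu^{2(1-\beta)/d}s^22^j/\mu^2)$ and $O(T/2^j)$ blocks. It contributes
$$\tilde O\big(Ts\,\nu^{(1-\beta)/d}\mu^{d/2-1}\big)=\tilde O\big(T\nu^{-\beta/d}\,s\,\nu^{1/\max\{d,2\}}\big).$$
The smaller of the two bounds is $\tilde O(\rho)$.

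**Lower bound.** By Theorem 2(b) with $m=3\nu$, it suffices to show that $V_m(K_\beta)=\tilde\Omega(\rho)$. Dropping frequencies can only decrease $F_m$. The constant frequency alone, with $\sigma=\kappa\sqrt T$, gives $V_m(K_\beta)\ge\kappa\sqrt T\ln2$.

Next let $R=\lceil(8m)^{1/d}\rceil\le24T$ and $\Xi=\{\xi:\|\xi\|_\infty\le R\}$, so that $|\Xi|\ge8m+1$. For some $\alpha=\Theta(\nu^{-\beta/d})$, the kernel $K_\beta$ dominates
$$K(c,c')=\frac{\alpha^2}{|\Xi|}\sum_{\xi\in\Xi}e^{i\langle\xi,c-c'\rangle}.$$
Using $\sum_{j\in\mathbb Z}e^{-x|j|}\le1+2/x$ for the terms with $\xi\ne\xi'$, every interval $I$ satisfies
$$\mathbb E\operatorname{tr}K_I^2=\frac{\alpha^4}{|\Xi|^2}\sum_{t,t'\in I}\ \sum_{\xi,\xi'\in\Xi}e^{-s^2|t-t'|\,\|\xi-\xi'\|^2/2}\le\alpha^4|I|\Big(\frac{|I|}{|\Xi|}+g\Big),$$
where
$$g=1+\frac4{s^2|\Xi|}\sum_{0<\|\xi\|_\infty\le2R}\|\xi\|^{-2}=1+\tilde O\big(s^{-2}\nu^{-2/\max\{d,2\}}\big).$$

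Take $\sigma^2=2g\alpha^2$. Since $\ln(1+x)\ge x-x^2/2$, every interval with $|I|\le|\Xi|g$ has $\mathbb EH_\sigma(I)\ge|I|/(4g)$. Cut time every $\lfloor|\Xi|g\rfloor\ge8mg$ rounds. The cuts cost at most $T/(8g)$, so $\mathbb EF_m(K,\sigma)\ge T/(8g)$. Therefore $V_m(K_\beta)=\Omega(\alpha T/\sqrt g)$, which is the second term of $\rho$ up to logarithmic factors. ∎
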